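\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MP}{Mar\v{c}enko--Pastur}

\begin{document}

\title{A note on ARMA models with the same \MP\ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which ARMA models give the same limiting spectral distribution (LSD) to a large sample covariance matrix. Substituting an all-pass filter for the lag operator never changes the LSD. We prove that this is the only ambiguity for almost every model of any given orders, for every model whose two orders differ by one, and among all models with unequal orders and no repeated roots. It is not the only ambiguity in general. An explicit family of exceptions, coming from triality, pairs an ARMA(3,3) with an ARMA(4,4), and these orders are the smallest possible. Up to substitution, each LSD comes from finitely many models.
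\end{abstract}

\section{Introduction}

Let $\mathbf X_1,\dots,\mathbf X_n$ be consecutive observations of a $p$-dimensional time series, with sample covariance matrix
\[ S_n=\frac1n\sum_{t=1}^n\mathbf X_t\mathbf X_t^\top . \]
Suppose that the coordinates are independent copies of a causal invertible ARMA$(P,Q)$ process
\begin{equation}\label{arma}
\phi(L)z_t=\theta(L)\varepsilon_t,\qquad t\in\Z .
\end{equation}
Here $L$ is the lag operator, and $\phi,\theta$ are coprime real polynomials of degrees $P,Q$ without zeros in the closed unit disc, with $\phi(0)=1$ and $\theta(0)>0$. The $\varepsilon_t$ are i.i.d.\ with mean zero, variance one and a finite fourth moment. The spectral density is $f(e^{i\lambda})/2\pi$, where
\begin{equation}\label{symbol}
f(\zeta)=\frac{\theta(\zeta)\theta(1/\zeta)}{\phi(\zeta)\phi(1/\zeta)} .
\end{equation}

When $p/n\to c\in(0,\infty)$, the eigenvalue distribution of $S_n$ has an almost sure limit $F$. For white noise this is the theorem of \citet{MP}. ARMA processes were studied by \citet{Jin}, and general linear processes by \citet{Yao} and \citet{PS}. In Yao's formulation, the Stieltjes transform $s=s(z)$ of $F$ is the solution in the upper half-plane of
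\begin{equation}\label{sol}
z=-\frac1s+\frac1{2\pi}\int_0^{2\pi}\frac{d\lambda}{cs+1/f(e^{i\lambda})} .
\end{equation}
Later work covers dependent coordinates \citep{LAP} and nonlinear processes \citep{MePe}. \citet{NAP} estimate linear models from the eigenvalues of weighted periodograms.

In this note we read \eqref{sol} in the opposite direction: \emph{does $F$ determine the model?} Yao's plots of four ARMA models show four different laws. On the other hand $S_n$, unlike a weighted periodogram, is unchanged when the observations are shuffled, so it is not clear how much of the dynamics it can retain. We show that it usually retains everything except a substitution $L\mapsto B(L)$, where $B$ is a Blaschke product (Theorem~\ref{th:main}). There are however exceptional pairs of models which no substitution explains (Theorem~\ref{th:ex}).

The closest earlier results concern random walks, whose return probabilities are the moments of a function on the circle. \citet{Zhou} proved that these probabilities determine a symmetric walk on $\Z$ up to dilation. This answers our question among pure moving averages with nonnegative autocovariances. \citet{Larsen} used Galois theory to show that most centred finitely supported walks are determined, and \citet{BGM} consider lattices of higher dimension. For pure moving averages the only substitutions are $L\mapsto\pm L^k$. Our subject is the mixed case, where $f$ has poles in $\CC\setminus\{0\}$ and both the general substitutions and the exceptional pairs appear. We know of no earlier treatment of it. Our use of the monodromy group follows the work of \citet{PM} on the polynomial moment problem.

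\section{An identification theorem for ARMA processes}

Write $\TT$ for the unit circle and $\DD$ for the open unit disc. A \emph{symbol} is a nonconstant rational function $f$ with real coefficients which satisfies $f(1/\zeta)=f(\zeta)$ and is positive and finite on $\TT$. By the Fej\'er--Riesz theorem, \eqref{symbol} is a bijection between symbols and models \eqref{arma} other than white noise. The degree of $f$ is $2d$, where $d=\max(P,Q)$ is called its \emph{order}. We denote by $m$ the multiplicity of $0$ as a root of $f(\zeta)=f(0)$. Roots and values are taken on the Riemann sphere, so $f(0)=\infty$ is allowed. Objects attached to a second symbol $\tilde f$ carry a tilde.

Let $H$ be the law of $f(e^{i\lambda})$ for uniform $\lambda$. By \eqref{sol}, $H$ and $c$ determine $F$. Conversely, $F$ and $c$ determine the analytic function $w\mapsto\int x(1+wx)^{-1}dH(x)$ on an open set, hence the moments of $H$. So two models have the same LSD, for one $c$ or for all $c$, exactly when $H=\tilde H$. We then call them \emph{isospectral}.

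A \emph{substitution} is a finite Blaschke product $B$ with real coefficients and $B(0)=0$. Replacing $L$ by $B(L)$ in \eqref{arma} replaces $f$ by $f\circ B$. Since $B^k$ has mean zero on $\TT$ for all $k\ge1$, the map $B$ preserves the uniform law, and $f\circ B$ is isospectral to $f$. We call $f$ and $\tilde f$ \emph{related} if
\[ f=h\circ B,\qquad \tilde f=h\circ\tilde B \]
for a symbol $h$ and substitutions $B,\tilde B$. Related symbols are isospectral.

\begin{theorem}\label{th:main}
Let $f$ and $\tilde f$ be isospectral symbols. Assume that at least one of the following conditions holds:
\begin{enumerate}
\item $m=1$;
\item for each choice of sign, $\pm1$ is a double root of $f(\zeta)=f(\pm1)$ and all the other roots are simple;
\item all roots of $f(\zeta)=f(0)$ other than $0$ and $\infty$ are simple, and the same is true of $\tilde f$;
\item $d\le2$, or both $d\le3$ and $\tilde d\le3$.
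\end{enumerate}
Then $f$ and $\tilde f$ are related.
\end{theorem}

All proofs are given in Section~\ref{proofs}. Conditions 1 and 2 put no restriction on the competing model $\tilde f$, not even on its order.

\subsection{The number of models with a given LSD}

Call a symbol \emph{primitive} if it is not of the form $h\circ B$ with $h$ a symbol and $B$ a substitution of degree at least two. By induction on the order, every symbol is a primitive symbol composed with a substitution. Two primitive symbols are related exactly when $\tilde f(\zeta)=f(\pm\zeta)$. The next statement needs none of the conditions of Theorem~\ref{th:main}.

\begin{proposition}\label{prop}
Isospectral symbols take the same value at $0$. Only finitely many primitive symbols, of all orders together, are isospectral to a given symbol.
\end{proposition}

The value $f(0)$ is $0$ if $P>Q$, is $\infty$ if $P<Q$, and is finite and nonzero if $P=Q$. So the LSD always determines the sign of $P-Q$.

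\subsection{Application to an ARMA$(P,Q)$ process}

Write $f=R(\xi)$ with $\xi=(\zeta+1/\zeta)/2$. Condition 2 says that $R(1)\neq R(-1)$ and that neither number is a critical value of $R$. It can be achieved by a small affine change of $\xi$, which preserves $(P,Q)$. It therefore fails only on a proper algebraic subset of the coefficients. It also implies that $f$ is primitive: if $f=h\circ B$, the $\deg B$ distinct solutions of $B(\zeta)=B(1)$ are all critical points of $f$.

Thus \emph{for almost every ARMA$(P,Q)$ model, the models with the same LSD are exactly those obtained from it by a substitution}. Among models of no larger order, the only ambiguity is $L\mapsto-L$. The other conditions give more explicit statements.

\bigskip\noindent{\bf Case of $|P-Q|=1$.}\quad For unequal orders $m=|P-Q|$, so Condition 1 always holds. For example, the models sharing the LSD of $z_t=\rho z_{t-1}+\varepsilon_t$, $\rho\ne0$, are exactly those with filter $\{1-\rho B(L)\}^{-1}$. They include
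\[ z_t=a(1-\rho)z_{t-1}+\rho z_{t-2}+\varepsilon_t-a\varepsilon_{t-1}\qquad\text{for every }|a|<1 . \]

\bigskip\noindent{\bf Case of $|P-Q|\ge2$.}\quad The roots in Condition 3 are the zeros of whichever of $\phi,\theta$ has the smaller degree, together with their reciprocals. So among models in which that polynomial has simple zeros, isospectral models are related without exception. This covers all models with $\min(P,Q)\le1$.

\bigskip\noindent{\bf Case of $P=Q$.}\quad Expanding $R$ at infinity shows that Condition 1 reads
\begin{equation}\label{hyper}
\sum_{\phi(a)=0}\Big(a+\frac1a\Big)\ne\sum_{\theta(b)=0}\Big(b+\frac1b\Big),
\end{equation}
with zeros counted with multiplicity. When \eqref{hyper} fails, the conclusion of Theorem~\ref{th:main} can fail too, as we now show.

\section{Unrelated models with the same LSD}

For real $\alpha,\beta,\gamma$ put
\[ U_{\alpha,\beta,\gamma}(\xi)=1-\xi^2+2\beta\xi+\frac{(\alpha\xi+\gamma)^2}{1-\xi^2} . \]

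\begin{theorem}\label{th:ex}
Assume that $\alpha\ge\max(|\beta|,|\gamma|)$. Then the following hold:
\begin{enumerate}
\item For uniform $\lambda$, the variables $U_{\alpha,\beta,\gamma}(\cos\lambda)$ and $U_{\alpha,\gamma,\beta}(\cos\lambda)$ have the same law.
\item Let $|\beta|\ne|\gamma|$, and let $-y_0$ lie strictly below the support of this law. Then
\[ f=1+\frac1{y_0+U_{\alpha,\beta,\gamma}(\xi)},\qquad \tilde f=1+\frac1{y_0+U_{\alpha,\gamma,\beta}(\xi)} \]
are primitive isospectral symbols which are not related.
\end{enumerate}
\end{theorem}

In general these are two ARMA(4,4) models. The choice $(\alpha,\beta,\gamma)=(1,0,1)$ gives the identity in law
\[ \sin^2\lambda+\cot^2(\lambda/2)\ \overset{d}{=}\ (\sin\lambda+\cot\lambda)^2 , \]
and, with $y_0=1$, the pair
\[ f=\frac{\xi^3-\xi^2-2\xi+4}{\xi^3-\xi^2-\xi+3},\qquad
\tilde f=\frac{\xi^4-2\xi^3-3\xi^2+2\xi+3}{\xi^4-2\xi^3-2\xi^2+2\xi+2} . \]
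The first is an ARMA(3,3) whose spectral density is monotone on $[0,\pi]$. The second is an ARMA(4,4) with an interior spectral peak. So the LSD does not even determine the order of a primitive model.

This pair lies just outside each condition of Theorem~\ref{th:main}. It has $m=2$. The symbol $f$ satisfies Condition 2 at $-1$, though not at $1$. The roots violating Condition 3 are only double. By Condition 4, the orders $(3,4)$ are the smallest possible.

The proof rests on the map $u_i\mapsto\frac12(u_1+\dots+u_4)-u_i$, a triality of the root system $D_4$. The same symmetry underlies the tetragonal construction of \citet{Donagi} and the Regge and Okamoto symmetries \citep[see][]{Boalch}, and these suggested the family. We do not claim to have found all exceptional pairs. In particular, we do not know whether one exists with $P\ne Q$ and repeated roots.

\section{Proofs}\label{proofs}

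\subsection*{Preliminaries}

Let $f,\tilde f$ be isospectral. Fix a nonreal point which is a critical value of neither. Let $\Omega$ be the set of the $2d$ germs $x=x(y)$ at this point which solve $f(x)=y$. We call them the \emph{roots}. They come in pairs $\{x,1/x\}$, and the set $I$ of roots with $|x|<1$ contains one root from each pair. The field $\CL$ generated by $\Omega\cup\tilde\Omega$ is Galois over $\CC(y)$. Its group $G$ is transitive on $\Omega$ and on $\tilde\Omega$, and commutes with inversion. In particular $\prod_{g\in G}gx=1$ for every root $x$. Consequently,
\begin{equation}\label{norm}
\text{a product of roots which is constant has modulus one.}
\end{equation}

Let $W$ be the space of functions $v:\Omega\to\Q$ with $v(1/x)=-v(x)$. Put $e_x=1_{\{x\}}-1_{\{1/x\}}$, and declare the basis $(e_x)_{x\in I}$ orthonormal. The group $G$ acts on $W$ by signed permutations. A set $A\subset\Omega$ disjoint from $A^{-1}$ is identified with the vector $\sum_{x\in A}e_x$, and $W_A$ denotes the span of these $e_x$.

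Put $\omega(A)=\sum_{x\in A}x^{-1}dx/dy$. The residue theorem gives
\begin{equation}\label{st}
\int\frac{dH(w)}{w-y}=\frac1{2\pi i}\oint_{\TT}\frac{d\zeta}{\zeta\{f(\zeta)-y\}}=\frac1{f(0)-y}+\omega(I).
\end{equation}
The average of $g\omega(I)=\omega(gI)$ over $G$ is zero. Hence $f(0)=\tilde f(0)$, and $\omega(gI)=\omega(g\tilde I)$ for all $g$.

Let $\tau=\pm\{y-f(0)\}$, or $\tau=\pm1/y$ if $f(0)=\infty$. Embed $\CL$ in the field of Puiseux series in $\tau$, and let $\sigma\in G$ be induced by $\tau^a\mapsto e^{2\pi ia}\tau^a$. Each solution of $f(\zeta)=f(0)$ of multiplicity $k$ gives a $k$-cycle of $\sigma$ on $\Omega$. Let $C$ be the cycle given by $\zeta=0$. Its $m$ elements have valuation $1/m$.

Thus the valuations of the roots at the places of $\CL$ above $f(0)$ are given by the vectors $gC/m$. At all other places the roots have neither zeros nor poles. Comparing the coefficients of $d\tau/\tau$ in $\omega(gI)\,dy=\omega(g\tilde I)\,dy$, we obtain
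\begin{equation}\label{res}
\frac1m\ip{gI}{C}=\frac1{\tilde m}\ip{g\tilde I}{\tilde C},\qquad g\in G .
\end{equation}

\begin{lemma}\label{sep}
(a) If $\emptyset\ne A\subset I$, then $\prod_{x\in A}x$ is not constant. If $\omega(gI)=\omega(I)$, then $gI=I$.

(b) If $f$ is primitive, the functions $gI$, $g\in G$, separate the points of $\Omega$. So do the functions $gC$.
\end{lemma}

\begin{proof}
(a) The product has modulus less than one, so it is not constant by \eqref{norm}. For the second claim, note that $\omega(I)-\omega(gI)=2\omega(I\setminus gI)$.

(b) Call two roots equivalent if no $gI$ separates them. This relation is $G$-invariant. By L\"uroth's theorem, $f=h\circ B$ with $h,B$ rational, where the classes are the fibres of $B$ on $\Omega$. In particular, $B$ never identifies a root inside $\TT$ with a root outside. This persists under continuation in the connected set $\CC\setminus f(\TT)$, over which no root meets $\TT$. So the open sets $B(\DD)$ and $B(\DD')$ are disjoint, where $\DD'$ is the exterior of $\TT$. As $B$ is open, neither meets $B(\TT)$.

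For distinct $w_1,w_2\in B(\TT)$, the function $(B-w_1)/(B-w_2)$ therefore has all its zeros and poles on $\TT$. It then has constant argument modulo $\pi$ on $\TT$, so $B(\TT)$ lies in a circle. Since $B(\TT)$ disconnects the sphere, it is the whole circle, and $B(\DD)$, $B(\DD')$ are its two sides. After composing with a M\"obius map, $B$ is a Blaschke product with $B(0)=0$ and $B(1)=1$.

The equivalence relation is also invariant under inversion. So $B(1/\zeta)=\mu(B(\zeta))$ for a M\"obius map $\mu$, which exchanges $0$ and $\infty$ and fixes $1$. Thus $B(1/\zeta)=1/B(\zeta)$, which means that $B$ is real. Hence $B$ is a substitution and $h$ is a symbol, and primitivity gives $\deg B=1$.

If no $gC$ separates two distinct roots, their ratio has no zeros or poles, so it is a constant $\mu\ne1$. Then $f(\mu\zeta)=f(\zeta)$, and $f$ is a function of $\zeta^k$ for some $k\ge2$. This contradicts primitivity.
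\end{proof}

\begin{lemma}\label{same}
Let $x\in C$ and $\tilde x\in\tilde C$. Suppose that, for each sign and all $g\in G$, we have $gx=x^{\pm1}$ if and only if $g\tilde x=\tilde x^{\pm1}$. Then $\tilde f(\zeta)=f(\pm\zeta)$.
\end{lemma}

\begin{proof}
The two roots have the same stabiliser, so $\tilde x=\mu(x)$ with $\mu$ a M\"obius map. Moreover $\mu(0)=0$ and $\mu(1/\zeta)=1/\mu(\zeta)$. Hence $\mu(\zeta)=\pm\zeta$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop}}

We have seen that $f(0)=\tilde f(0)$. Let $f$ be primitive. By Lemma~\ref{sep}, an element of $G$ fixes all conjugates of $\omega(I)$ only if it fixes all roots. So $\CC(\Omega)$ is generated over $\CC(y)$ by the conjugates of the function \eqref{st}, and it depends only on $H$.

The symbol $f$ is determined by any one root $x$. There are finitely many choices for the intermediate field $\CC(x)$. There are finitely many for the zero and the pole of $x$, since these lie above $f(0)$. These choices fix $x$ up to a constant factor. Finally, if $f(\zeta)$ and $f(\mu\zeta)$ are both symbols, then $f(\mu^2\zeta)=f(\zeta)$, which leaves finitely many $\mu$. \qed

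\subsection*{Proof of Theorem~\ref{th:main} under Conditions 1, 2 and 4}

Conditions 1, 3 and 4 pass from $h\circ B$ to $h$, and Condition 2 implies that $f$ is primitive. So from now on both symbols are primitive, and we must show that $\tilde f(\zeta)=f(\pm\zeta)$. By the preceding proof, $G$ acts faithfully on $\Omega$ and on $\tilde\Omega$.

By Lemma~\ref{sep}(a), $gI\leftrightarrow g\tilde I$ is a bijection. We identify both orbits with $\CI=\{gI:g\in G\}$, a subset of the cube $\{\pm1\}^d$. A root of either equation then defines a $\pm1$-valued function on $\CI$, by $x(gI)=\ip{gI}{e_x}$ or $\tilde x(gI)=\ip{g\tilde I}{e_{\tilde x}}$. The roots of $f$ give the coordinates and their negatives. By Lemma~\ref{sep}(b), distinct roots of the same equation give distinct functions. Equation \eqref{res} becomes
\begin{equation}\label{res2}
\frac1m\sum_{x\in C}x=\frac1{\tilde m}\sum_{\tilde x\in\tilde C}\tilde x\qquad\text{on }\CI .
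\end{equation}
By Lemma~\ref{same}, it suffices to find $x\in C$ and $\tilde x\in\tilde C$ defining the same function.

\medskip\noindent{\bf Condition 1.}\quad The left side of \eqref{res2} takes only the values $\pm1$. So every $\tilde x\in\tilde C$ defines the same function as the single element of $C$.

\medskip\noindent{\bf Condition 2.}\quad The values $f(1)$ and $f(-1)$ are distinct, and the local monodromy at each of them changes the sign of exactly one coordinate. So $G$ contains the group $K\cong(\Z/2)^d$ of all sign changes as a normal subgroup, and $\CI$ is the whole cube.

Fix $\tilde x\in\tilde C$ and expand it as a multilinear polynomial on the cube. By \eqref{res2}, the average of its $\sigma$-translates is linear and nonzero. Hence $\tilde x$ has mean zero and a nonzero linear part. Let $\Sigma$ be the set of coordinates on which it depends, and let $O=K\tilde x$. We write $G_O$, $G_{\tilde x}$ and $G_i$ for the stabilisers of $O$, of $\tilde x$ and of the $i$th pair of roots of $f$.

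The sign change of coordinate $i$ acts on each $K$-orbit in $\tilde\Omega$ either trivially or without fixed points. The second case occurs when the members of the orbit depend on $i$. The number $\nu\ge1$ of such orbits is the same for all $i$. The extension $\CC(\tilde x)/\CL^{G_O}$ is a map of spheres of degree $|O|$, and its total ramification above each of $f(\pm1)$ is $\nu|O|/2$. The Riemann--Hurwitz formula gives $\nu|O|\le2|O|-2$, so $\nu=1$.

It follows that any $g$ sending one element of $\Sigma$ into $\Sigma$ belongs to $G_O=KG_{\tilde x}$. So $G_{\tilde x}$ is transitive on $\Sigma$, and every coordinate in $\Sigma$ occurs in the linear part of $\tilde x$. In particular, $K\cap G_{\tilde x}$ changes no sign in $\Sigma$.

Suppose that $|\Sigma|\ge3$, and fix $i\in\Sigma$. Then $G_i=K(G_i\cap G_{\tilde x})$. The product of the signs in $\Sigma\setminus\{i\}$ is a $G_i$-invariant character of $K$ which is trivial on $K\cap G_{\tilde x}$. It therefore extends to a character $\chi$ of $G_i$ which is trivial on $G_i\cap G_{\tilde x}$.

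This character defines a double cover of the sphere $\CL^{G_i}$. That sphere has $d$ points above each of $f(\pm1)$. The cover is branched at $|\Sigma|-1$ of them, because $\chi=-1$ on $|\Sigma|-1$ of the $d$ conjugates of the local monodromy. Having at least four branch points, the cover has positive genus. So there is a holomorphic differential $\varpi\neq0$ with $g\varpi=\chi(g)\varpi$ for $g\in G_i$.

Now sum $h\varpi$ over $h\in G_{\tilde x}/(G_i\cap G_{\tilde x})$. The terms are eigenvectors of $K$ with distinct characters, indexed by the sets $\Sigma\setminus\{hi\}$. The sum is thus a nonzero holomorphic differential on the sphere $\CC(\tilde x)$, which is impossible.

Hence $|\Sigma|\le2$. A $\pm1$-valued function of two signs with mean zero is, up to sign, one of them or their product. As $\tilde x$ has a linear part, it equals some $x\in\Omega$, and \eqref{res2} forces $x\in C$.

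\medskip\noindent{\bf Condition 4.}\quad We use Condition 3, whose proof below is independent of this paragraph. By Condition 1 we may assume $m,\tilde m\ge2$. If $d=2$, then $m=2$. If $d=3$ and Condition 3 fails, we may exchange the symbols so that it fails for $f$. Then $m=2$, and $f(\zeta)=f(0)$ has a double root at $1$ or at $-1$.

In both cases $\sigma$ exchanges the two elements $x_0,x_1$ of $C$. If $d=3$, it also exchanges the remaining roots $x_2$ and $1/x_2$. So $\sigma^2=1$, $\tilde C=\{\tilde x_0,\tilde x_1\}$, and $\tilde x_0+\tilde x_1=x_0+x_1$ on $\CI$.

Let $Z\subset\CI$ be the set where $x_0\ne x_1$. Off $Z$ we have $\tilde x_0=x_0=x_1$. On $Z$, both $\tilde x_0$ and $x_0$ change sign under $\sigma$. If $|Z|\le2$, it follows that $\tilde x_0\in\{x_0,x_1\}$.

Otherwise $d=3$, $|Z|=4$, and $\sigma$ acts on $Z$ as $-1$, so $\CI=-\CI$. Since $\CI$ separates $x_0$ from $1/x_1$, it contains a point off $Z$. Applying $\sigma$ and $-1$ to this point shows that $\CI$ is the whole cube. If $\tilde x_0\notin\{x_0,x_1\}$, then $\tilde x_0=\operatorname{sgn}(x_0+x_1\pm x_2)$. As $G$ is transitive on the cube, this function has eight translates. Then $\tilde d=4$, which is excluded. \qed

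\subsection*{Proof of Theorem~\ref{th:main} under Condition 3}

Here $\sigma$ fixes every root outside $C\cup C^{-1}$, and likewise for $\tilde f$. So $m=\tilde m$ is the order of $\sigma$, and we may assume $m\ge2$. We shall construct an isometry between submodules of $W$ and $\tilde W$, and use it to compare the roots in $C$ and $\tilde C$.

Write $C=\{x_i\}_{i\in\Z/m}$ with $x_i=\sigma^ix_0$, and put
\[ \eta=e^{2\pi\sqrt{-1}/m},\qquad \chi_j=\sum_i\eta^{ij}e_{x_i},\qquad \Pi=1-\frac1m\sum_{k=0}^{m-1}\sigma^k . \]
Scalars are extended to $\CC$, with the Hermitian product, when needed. The operator $\Pi$ is the orthogonal projection onto $W_C\cap C^\perp$. For $j\ne0$, the vector $\chi_j$ spans a full eigenspace of $\sigma$. It therefore lies in, or is orthogonal to, any given submodule. Decompose $W$ into an orthogonal sum of irreducible $\Q G$-modules, and let $V$ be the summand containing $\chi_1$.

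\medskip\noindent{\bf Step 1. A congruence.}\quad For a $\Q G$-linear map $T:W\to\tilde W$, where $\tilde W=W$ is allowed, put
\[ c_i=\ip{Te_{x_0}}{e_{\tilde x_i}},\qquad \epsilon_j=\sum_ic_i\eta^{-ij} . \]
The projection of $T\chi_j$ on $\tilde W_{\tilde C}$ is $\epsilon_j\tilde\chi_j$. For $j\ne0$ this is $T\chi_j$ itself. The next lemma adapts the Schur--Wielandt method of applying a function to the entries of an invariant matrix \citep{Wie}.

\begin{lemma}\label{cong}
Let $Y\subset W$ be an irreducible submodule such that $\CS=\{j:\chi_j\in Y\}$ generates $\Z/m$. Suppose that $\epsilon_j=\pm1$ for $j\in\CS$ and $\epsilon_j=0$ for $j\notin\CS\cup\{0\}$. Then $1\in\CS$, and $\epsilon_j=\epsilon_1$ for every odd integer $j$ whose class lies in $\CS$.
\end{lemma}

\begin{proof}
The $\epsilon_j$ are rational, so by Galois conjugation they depend only on $\gcd(j,m)$. M\"obius inversion gives $\epsilon_j=\sum_{k\mid m}n_k1_{\{k\mid j\}}$, with $n_k\in\Z$ for $k<m$. Thus
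\[ c_i=\sum_{k\mid m}\frac{n_k}k\,1_{\{m\mid ki\}} . \]
Let $\ell$ be an odd prime dividing $m$. The terms with $\ell\mid k$ have period $m/\ell$ in $i$, and the other terms are $\ell$-integral.

For $q\in\Q$, let $[q]$ be the unique element of $\Z[1/\ell]\cap(-\frac12,\frac12)$ such that $q-[q]$ is $\ell$-integral. This is an odd function of $q$. Applying it to every entry of $T$ therefore gives another $G$-linear map $T'$. Since $[c_i]$ has period $m/\ell$, we have $\epsilon'_j=0$ whenever $\ell\nmid j$. Some such $j$ lies in $\CS$. So $T'$ vanishes on the irreducible module $Y$, and $\epsilon_j'=0$ for all $j\in\CS$.

Given $j\in\CS$, choose $j'$ prime to $\ell$ and congruent to $j$ modulo the largest divisor of $m$ prime to $\ell$. Then
\[ \epsilon_j-\epsilon_{j'}=\sum_i(c_i-[c_i])(\eta^{-ij}-\eta^{-ij'}) . \]
The order of $\eta^{j-j'}$ is a power of $\ell$, so the right side vanishes modulo any prime above $\ell$. The left side is an integer of modulus at most two. Hence $\epsilon_{j'}=\epsilon_j$ and $j'\in\CS$.

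Start from a class in $\CS$ with an odd representative; one exists because $\CS$ generates. Performing the replacement for each odd prime dividing $m$ leads to a unit, where $\epsilon$ equals $\epsilon_1$.
\end{proof}

\noindent{\bf Step 2. The module $V$.}\quad Say that two roots lie in the same \emph{cell} if they are moved by the same conjugates of $\sigma$. The cell of $x_0$ is $D\cup D^{-1}$, where $D\subset C$ is an orbit of $\sigma^{m/r}$ and $r=|D|$. Every root is moved by the same number of conjugates. So each cell is the intersection of the sets $g(C\cup C^{-1})$ which contain it. Let $N$ be the normal subgroup generated by $\sigma$. It fixes no nonzero vector of $V$.

Let $Y\ne V$ be another summand. Apply Lemma~\ref{cong} to the projection onto $Y$. Since $\chi_1\notin Y$, the set $\CS$ of $Y$ cannot generate. So $\sigma^{m/\ell}$ is trivial on $Y$ for some prime $\ell\mid m$. If $\sigma$ is not trivial on $Y$, a conjugate of $\sigma$ moves a root $x$ exactly when it moves the projection of $e_x$ on $Y$. Then $x_0$ and $x_{m/\ell}$ lie in the same cell, and $\ell\mid r$.

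If $r\ge2$, we can thus always take $\ell\mid r$. Suppose that $Y$ is not orthogonal to $D$. The projection of $Y$ on $W_D$ is invariant under the stabiliser of the cell, and is fixed pointwise by $\sigma^{m/\ell}$. Averaging over $\sigma^{m/r}$ shows that it contains $D$, hence all translates of $D$ in the cell. The restriction of any $gC$ to the cell is zero or such a translate. So no $gC$ separates $x_0$ from $x_{m/\ell}$, contrary to Lemma~\ref{sep}(b). Hence $D\in V$.

If $r=1$, then $\sigma$ is trivial on every $Y\neq V$, and $V^\perp$ is the space of $N$-fixed vectors. If this space is zero, again $D\in V$. We are left with two types.

\emph{Type A: $D\in V$.} Then $C\in V$. By Lemma~\ref{sep}(a), $\prod_{x\in I}x$ has a zero, so some $\ip{I}{gC}$ is nonzero. Thus $I$ is not orthogonal to $V$.

\emph{Type B: $r=1$ and $V^\perp\ne0$.} Then the $N$-orbit $E$ of $x_0$ is disjoint from $E^{-1}$, and $V^\perp$ is spanned by the translates of $E$. Since $r=1$, we have $E\supsetneq C$, so $|E|\ge3$. By Lemma~\ref{sep}(b), $\sigma$ moves some $gI$, so again $I$ is not orthogonal to $V$.

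In type B the action of $N$ on $E$ is generated by $m$-cycles. Given a nontrivial system of blocks of size $b$, either every such cycle lies within a block ($m\le b$), or every one is supported on a union of blocks ($m>b$). The first case contradicts transitivity and the second contradicts $r=1$. So the action is primitive. By Jordan's theorem, a primitive group containing a nontrivial cycle with a fixed point is doubly transitive \citep[Theorem~13.1]{Wie}. Hence $V\cap W_E$ is an absolutely irreducible $N$-module. It is generated by $\Pi V=\Pi W$.

\medskip\noindent{\bf Step 3. An isomorphism.}\quad In both types, the projection $C_V$ of $C$ on $V$ is nonzero and equals $C$ minus its $N$-average. Send $v\in W$ to the function $g\mapsto\ip v{gI}$ on $G$. This map is equivariant, and it is injective on $V$. By \eqref{res}, this map and its analogue for $\tilde f$ give the same image to $C$ and $\tilde C$, hence to $C_V$ and $\tilde C_{\tilde V}$. We obtain a $\Q G$-isomorphism $T:V\to\tilde V$ with
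\begin{equation}\label{T}
TC_V=\tilde C_{\tilde V},\qquad \ip{Tv}{g\tilde I}=\ip v{gI}.
\end{equation}

\medskip\noindent{\bf Step 4. One symbol, say $f$, has type B.}\quad The map $T^*T$ preserves $\Pi V$, hence $V\cap W_E$. It is scalar there, and therefore on $V$. Since $\dim\Pi\tilde V=\dim\Pi V=m-1$, we have $\Pi\tilde W\subset\tilde V$. Then \eqref{T} gives $T^*\Pi g\tilde I=\Pi gI$. By \eqref{res}, both $\Pi g\tilde I$ and $\Pi gI$ have squared norm $m-\ip{gI}C^2/m$, which is nonzero for some $g$. So $T$ is an isometry.

Now $\|\tilde C_{\tilde V}\|^2=\|C_V\|^2=m-m^2/|E|<m$. Hence $\tilde f$ also has type B, and $|\tilde E|=|E|$. Extend the restriction of $T$ to $V\cap W_E$ by $E\mapsto\tilde E$. This gives an $N$-linear isometry $W_E\to\tilde W_{\tilde E}$ which sends $C$ to $\tilde C$. It therefore sends $W_{gC}$ onto $\tilde W_{g\tilde C}$ for all $g\in N$.

By double transitivity, those sets $gC$, $g\in N$, which contain $x_0$ have no other common point. So $e_{x_0}$ is sent to $\pm e_{\tilde x}$ for some $\tilde x\in\tilde C$, and pairing with $C$ shows that the sign is $+$. Thus $T$ maps the projection of $e_{x_0}$ on $V$ to that of $e_{\tilde x}$ on $\tilde V$. As $|E|\ge3$, distinct roots have distinct projections. Lemma~\ref{same} now finishes this case.

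\medskip\noindent{\bf Step 5. Both symbols have type A: $T$ is an isometry.}\quad Since $V$ is generated by $D$, it is the orthogonal sum of its subspaces supported on single cells. These summands are the minimal nonzero intersections of the spaces $V\cap W_{gC}=g(\Pi V+\Q C)$. As $TC=\tilde C$, the map $T$ carries the latter spaces to their analogues in $\tilde V$, and so it carries summands to summands.

Therefore $T^*T$ preserves $V\cap W_D$. It commutes with $\sigma^{m/r}$, whose fixed vectors in $W_D$ are the multiples of $D$. So $D$ is an eigenvector, and $T^*T$ is scalar on $V$. The scalar is $1$ because $\|C\|=\|\tilde C\|$.

Extend $T$ by zero on $V^\perp$, and let $\CS=\{j:\chi_j\in V\}$. Then $\epsilon_0=1$, $|\epsilon_j|=1$ on $\CS$, and $\epsilon_j=0$ off $\CS$. Moreover $T^*\tilde\chi_j=\bar\epsilon_j\chi_j$ for all $j$.

\medskip\noindent{\bf Step 6. Comparison of the roots.}\quad All roots are Laurent series in $u=\tau^{1/m}$. Since the symbols are real, we can choose the sign of $\tau$ and the labels so that
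\[ x_0=au\exp\sum_{k\ge1}b_ku^k,\qquad \tilde x_0=\tilde a\kappa u\exp\sum_{k\ge1}\tilde b_k(\kappa u)^k . \]
Here $a,\tilde a,b_k,\tilde b_k$ are real, and either $\kappa=1$, or $m$ is even and $\kappa=e^{\pi\sqrt{-1}/m}$.

We shall use the following remark twice. Let $\Psi$ be a vector of Laurent series whose coordinate at $x_i$ is $\sum_k\psi_k(\eta^iu)^k$. Suppose that $T\Psi$ has coordinate $\sum_k\tilde\psi_k(\eta^iu)^k$ at $\tilde x_i$. Pairing with $\tilde\chi_k$ gives
\begin{equation}\label{mult}
\tilde\psi_k=\epsilon_k\psi_k .
\end{equation}

Let $q$ be a common denominator of the entries of $T$. For $\tilde x\in\tilde\Omega$, the function
\[ \tilde x^{-q}\prod_{x\in I}x^{q\ip{Te_x}{e_{\tilde x}}} \]
has no zeros or poles, because $TgC=g\tilde C$ for all $g$. By \eqref{norm} it is a constant of modulus one. So $T$ maps the vector $(\log|x|)$ to $(\log|\tilde x|)$, and the vector $(u\,\partial_u\log x)$ to $(u\,\partial_u\log\tilde x)$. Pairing the first relation with $\tilde C$ gives $|\tilde a|=|a|$. The second gives, by \eqref{mult},
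\begin{equation}\label{b}
\kappa^k\tilde b_k=\epsilon_kb_k .
\end{equation}

For each nonzero $j\in\CS$ there is some $k\equiv j$ with $b_k\ne0$. Otherwise $\sum_i\eta^{-ij}dx_i/x_i$ would vanish. Its residues are proportional to the numbers $\ip{gC}{\chi_j}$, which are not all zero because the $gC$ span $V$.

So \eqref{b} gives $\epsilon_j=\pm\kappa^j$ on $\CS$. As $1\in\CS$ and $\epsilon_1\in\Q(\eta)$, we must have $\kappa=1$. Lemma~\ref{cong} now shows that $\epsilon_k=\epsilon_1$ for every odd integer $k$ with class in $\CS$.

If $m$ is odd, taking $k=m$ gives $\epsilon_1=1$. If $m$ is even, we arrange $\epsilon_1=1$ by replacing $\tilde x_0$ with $\tilde x_{m/2}$ if necessary. Replacing $\tilde f(\zeta)$ with $\tilde f(-\zeta)$ if necessary, we also arrange $\tilde a=a$.

Next take $\Psi=\sum_{x\in I}(1/x-x)e_x$. By equivariance, the coordinate of $T\Psi$ at $\tilde x$ is $\varphi(\tilde x)$ for a single rational function $\varphi$, and $\varphi(1/\zeta)=-\varphi(\zeta)$. The poles of $\varphi$ lie above $f(0)$. Since $\Psi=(au)^{-1}\chi_{-1}+O(1)$, we have $T\Psi=(au)^{-1}\tilde\chi_{-1}+O(1)$. So the only poles of $\varphi$ are $0$ and $\infty$, and $\varphi(\zeta)\sim1/\zeta$ at $0$. Hence $\varphi(\zeta)=1/\zeta-\zeta$.

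We conclude that for every odd $k$ we have $b_k=\tilde b_k$, and $u^k$ has the same coefficient in $1/x_0-x_0$ as in $1/\tilde x_0-\tilde x_0$. If the class of $k$ is in $\CS$, this is \eqref{mult} with $\epsilon_k=1$. Otherwise all these coefficients vanish, by \eqref{mult} and its analogue for $T^*$.

Suppose that $x_0\ne\tilde x_0$, and let $k$ be the first index with $b_k\ne\tilde b_k$. Then $k$ is even. But
\[ (1/x_0-x_0)-(1/\tilde x_0-\tilde x_0)=a^{-1}(\tilde b_k-b_k)u^{k-1}+O(u^k), \]
and $k-1$ is odd, a contradiction. So $x_0=\tilde x_0$, and $f=\tilde f$. \qed

\subsection*{Proof of Theorem~\ref{th:ex}}

For the first statement we may assume, by continuity, that $\alpha>\max(|\beta|,|\gamma|)$. Write $U=U_{\alpha,\beta,\gamma}$ and $\tilde U=U_{\alpha,\gamma,\beta}$. For large real $y$ consider the quartic
\[ M(\xi)=(1-\xi^2)\{U(\xi)+y\}=\xi^4-2\beta\xi^3+(\alpha^2-2-y)\xi^2+\cdots . \]
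We have $M(\pm1)=(\alpha\pm\gamma)^2>0$ and $M(\pm2)<0$. So the roots of $M$ can be written as
\[ \cosh(a_1\pm a_2),\quad -\cosh(a_3\pm a_4),\qquad a_1>a_2>0,\quad a_3>a_4>0 . \]
With $h_i=\cosh a_i$, this means
\begin{equation}\label{M}
M(\xi)=(\xi^2-2h_1h_2\xi+h_1^2+h_2^2-1)(\xi^2+2h_3h_4\xi+h_3^2+h_4^2-1).
\end{equation}
The values at $\pm1$ give $\alpha\pm\gamma=(h_1\mp h_2)(h_3\pm h_4)$. Together with the coefficient of $\xi^3$, this yields
\[ \alpha=h_1h_3-h_2h_4,\qquad \beta=h_1h_2-h_3h_4,\qquad \gamma=h_1h_4-h_2h_3 . \]
The coefficient of $\xi^2$ in \eqref{M} is $\sum h_i^2-2-4h_1h_2h_3h_4$.

Exchanging $h_2$ and $h_4$ fixes this coefficient and $\alpha$, and it exchanges $\beta$ and $\gamma$. A monic quartic is determined by its coefficients of $\xi^3$ and $\xi^2$ and its values at $\pm1$. So the exchange turns $M$ into $\tilde M=(1-\xi^2)(\tilde U+y)$, whose roots are therefore $\cosh(a_1\pm a_4)$ and $-\cosh(a_3\pm a_2)$. Moreover $a_1>a_4$ and $a_3>a_2$, because
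\[ (h_1-h_4)(h_2+h_3)=\alpha+\beta>0,\qquad (h_1+h_4)(h_3-h_2)=\alpha-\beta>0 . \]

By Jensen's formula, the mean of $\log|\cos\lambda\pm\cosh w|$ is $|w|-\log2$. Hence $\log M(\cos\lambda)$ and $\log\tilde M(\cos\lambda)$ have the same mean, namely $2a_1+2a_3-4\log2$. It follows that
\[ \int_0^{2\pi}\log\{U(\cos\lambda)+y\}\,d\lambda=\int_0^{2\pi}\log\{\tilde U(\cos\lambda)+y\}\,d\lambda \]
for all large $y$. Differentiating in $y$ shows that the two Stieltjes transforms agree on a half-line, so the two laws are equal.

For the second statement, $f$ and $\tilde f$ are symbols, and we have just shown that they are isospectral. The only solution of $f(\zeta)=f(0)=1$ in $\DD$ is a double root at $0$. So if $f=h\circ B$ with $B$ a substitution of degree at least two, then $B=\pm\zeta^2$. This would make $U$ even and force $\beta=\gamma=0$. Thus $f$ is primitive, and so is $\tilde f$.

Finally, as $\xi\to\infty$ we have $U=-\xi^2+2\beta\xi+O(1)$ and $\tilde U=-\xi^2+2\gamma\xi+O(1)$. So $\tilde f(\zeta)=f(\pm\zeta)$ would imply $|\beta|=|\gamma|$. The two symbols are therefore not related. \qed

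\end{document}
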